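# THE ORACLE COMPLEXITY OF HIGH-DIMENSIONAL CONVEX PROGRAMS WITH DISTRIBUTIONALLY ROBUST CHANCE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of globally solving mathematical programs with distributionally robust chance constraints (MPDRCC), for convex 1-Lipschitz functions on a convex subset of the Euclidean unit ball. The ambiguity set is arbitrary and is accessed through an oracle that samples violated scenarios. No continuity of the probability function is assumed. A solution may miss the optimal value and the random constraint by $\epsilon$, and may exceed the risk level $\alpha$ by a factor $\rho>1$. For $\epsilon\le 1/5$, $\rho\alpha\le 1/2$ and dimension $n\ge 1/((\rho-1)\epsilon^2)$, the randomized oracle complexity is
$$\exp\Big(\Theta\Big(\frac{1}{(\rho\epsilon)^2}\log\frac{e\rho}{\rho-1}\Big)\Big),$$
up to a factor polynomial in $1/\epsilon$. The upper bound holds in every dimension. For large $\rho$ it comes from a rescaling method that both contracts and expands its ellipsoid. We also determine the order of the exponent for each fixed $\rho\ge2$ and all $n\ge7\rho$, and give applications to data-driven MPDRCC and to proper learning of large-margin halfspaces.

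**Key words.** Distributionally robust optimization, chance constraints, oracle complexity, global optimization, rescaling, DC approximation

**AMS subject classifications.** 90C15, 90C26, 90C60

## 1. Introduction.

We study the mathematical program with a distributionally robust chance constraint (MPDRCC)
$$\vartheta^*:=\min_{x\in X}\ f(x)\qquad \text{s.t.}\quad \sup_{P\in\mathcal P}P(g(x,\xi)>0)\le\alpha, \tag{1.1}$$
where $\alpha>0$, the set $X\subset\mathbb R^n$ and the functions $f$ and $g(\cdot,\xi)$ are convex, and $\mathcal P$ is an arbitrary set of distributions on a measurable space $\Xi$. Joint constraints are included, since $g$ may be a maximum of convex functions. The feasible set is in general nonconvex.

Exact reformulations of (1.1) are known for particular pairs $(g,\mathcal P)$, see [5, 22]. Otherwise one uses convex approximations, such as CVaR [17] and its refinements [12, 13], or difference of convex (DC) formulations [11, 14]. For covering problems, Xie and Ahmed [21] obtain guarantees by allowing the risk level to grow by a factor.

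Our starting point is the work of Sun, Zhang and Chen [19] on MPDRCC without tractable structure. They replace the constraint by
$$\sup_{P\in\mathcal P}\mathbb E_P[\Psi^{DC}(g(x,\xi),\epsilon)]\le\alpha,\qquad \Psi^{DC}(t,\epsilon):=\frac{t_+-(t-\epsilon)_+}{\epsilon}, \tag{1.2}$$
and prove convergence of global minimizers without continuity of the probability function. They then apply a local algorithm, so the cost of reaching a point with a global guarantee remains open.

Since $\mathbb 1_{\{t>\epsilon\}}\le\Psi^{DC}(t,\epsilon)\le\mathbb 1_{\{t>0\}}$, a global minimizer under (1.2) satisfies
$$f(x)\le\vartheta^*+\epsilon,\qquad \sup_{P\in\mathcal P}P(g(x,\xi)>\epsilon)\le\rho\alpha \tag{1.3}$$
with $\rho=1$. We ask how many oracle calls, in the sense of Nemirovski and Yudin [18], are needed to obtain (1.3) for a given $\rho>1$. Normalize the radius of $X$ and the Lipschitz moduli to one, and put
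$$E:=\frac{1}{(\rho\epsilon)^2}\log\frac{e\rho}{\rho-1},\qquad E_n:=\frac n\rho\log\Big(1+\frac1{n\rho\epsilon^2}\Big)\le E.$$
The contributions are the following.

- (i) For every ambiguity set, dimension and $\epsilon\le1$, we attain (1.3) with $O(\epsilon^{-4})e^{O(E)}$ calls. If $\rho\ge2$, then $E$ can be replaced by $E_n$ (Theorem 3.1).
- (ii) Let $\epsilon\le1/5$ and $\rho\alpha\le1/2$. If $n\ge1/((\rho-1)\epsilon^2)$, every randomized method needs $\Omega(1)e^{\Omega(E)}$ calls (Theorem 4.1). Hence the smallest risk factor attainable in all dimensions with $\mathrm{poly}(1/\epsilon)$ calls has order $1/(\epsilon\sqrt{\log(1/\epsilon)})$.
- (iii) For the same $\epsilon$ and $\alpha$, fixed $\rho\ge2$ and $n\ge7\rho$, the exponent $E_n$ is optimal up to a factor depending only on $\rho$ (Theorem 4.2). At high accuracy, this separates MPDRCC from ordinary chance constraints.

The closest algorithmic results concern linear classifiers with outliers. Restarting a first-order method on randomly chosen violated constraints is an idea of Ding and Xu [9] and of Diakonikolas, Kane and Manurangsi [8]. It gives the dimension-free bound in (i) for bounded $\rho$. For large $\rho$, however, its exponent is $1/(\rho\epsilon^2)$, which is too large by a factor $\rho$.

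For halfspaces with margin $\gamma$, Diakonikolas, Kane and Manurangsi [7, Theorem 1.2] reach approximation ratio $\rho$ and additive error $\eta$ in time $\mathrm{poly}(n)(1/\eta)^{\tilde O(1/(\rho\gamma)^2)}$. In that special case, (i) removes both $\eta$ and the logarithmic factors from the exponential term (Corollary 5.1). The lower bounds in [7, 8] rest on complexity hypotheses. Ours are unconditional, but concern a black-box objective.

Section 2 contains an example and the oracle model. Sections 3 and 4 prove the upper and lower bounds. Section 5 treats data-driven problems.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\mathbb B$ is its closed unit ball, and $\Pi_X$ is the projection onto $X$. We write $\|y\|_A^2=y^\top Ay$, $t_+=\max\{t,0\}$ and $t_-=(-t)_+$. Logarithms are natural, and $c,C$ denote positive absolute constants.

## 2. A motivating example and preliminaries.

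### 2.1. A motivating example.

EXAMPLE 2.1. Let $X$ be the unit simplex in $\mathbb R^n$, $n\ge2$. Let $\xi$ be uniform on $\{1,\dots,n\}$, and take $g(x,\xi)=x_\xi$, $\alpha=1/n$ and $\epsilon<1/n$. The feasible points of both (1.1) and (1.2) are the vertices $e_1,\dots,e_n$. Thus every vertex is a local minimizer, whatever $f$ is.

Suppose that $e_j$ is optimal. At the barycenter $\bar x$ every scenario is violated, and the subgradients satisfy
$$\langle e_i,\bar x-e_j\rangle=\frac1n\quad(i\ne j),\qquad \langle e_j,\bar x-e_j\rangle=-\frac{n-1}{n}.$$
All but one of them give a correct cut, yet their average carries no information.

In general, a few wrong cuts can cancel many correct ones only by having a large component along the unknown direction. An observation of this kind is used in [7]. We use it to change the metric, without having to identify the wrong cuts.

### 2.2. Approximate solutions and the oracle.

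ASSUMPTION 2.1. *The set $X\subset\mathbb B$ is closed and convex. The functions $f$ and $g(\cdot,\xi)$, $\xi\in\Xi$, are convex and 1-Lipschitz on $\mathbb R^n$. The function $g$ and all selections made below are measurable. The set $\mathcal P$ is nonempty, and (1.1) is feasible.*

For radius $R$ and modulus $L$, replace $\epsilon$ by $\epsilon/(LR)$ in all bounds. Put
$$v_t(x):=\sup_{P\in\mathcal P}P(g(x,\xi)>t).$$
By Fatou's lemma, $v_t$ is a supremum of lower semicontinuous functions, and so is lower semicontinuous; compare [19, Lemma 3.1]. Hence (1.1) has an optimal solution $x^*$, which we fix. A point $x\in X$ satisfying (1.3) is an *$(\epsilon,\rho)$-solution*, or simply a *solution*.

DEFINITION 2.1. *An oracle call at $x\in X$ returns $f(x)$, a verdict and a vector $s$.*

*(a) If $v_\epsilon(x)\le\rho\alpha$, then $x$ is accepted and $s\in\partial f(x)$.*

*(b) Otherwise $x$ is rejected. The oracle takes any $P\in\mathcal P$ with $P(g(x,\xi)>\epsilon)>\rho\alpha$, draws $\xi$ from $P$ conditioned on this event, and returns $s\in\partial_xg(x,\xi)$.*

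Let $\mathsf C_n=\mathsf C_n(\epsilon,\rho,\alpha)$ be the least $N$ for which some randomized method, on every instance satisfying Assumption 2.1, queries a solution within $N$ calls with probability at least $1/2$. The method knows $X$ and the parameters. If any query is a solution, so is the accepted query with the least objective value. Repetition therefore reduces the failure probability geometrically.

Section 5 explains how to implement the oracle. Our lower bounds remain valid for methods that know $g$ and $\mathcal P$ completely.

LEMMA 2.1. *If the queried point $x$ is not a solution, then $\langle s,x-x^*\rangle>\epsilon$ with probability at least $1-1/\rho$, conditionally on the past.*

*Proof.* If $x$ is accepted, then $\langle s,x-x^*\rangle\ge f(x)-f(x^*)>\epsilon$. If $x$ is rejected, the sampled scenario has $g(x^*,\xi)>0$ with probability at most $\alpha/(\rho\alpha)$. Outside this event, $\langle s,x-x^*\rangle\ge g(x,\xi)-g(x^*,\xi)>\epsilon$. ∎

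## 3. Global methods for MPDRCC.

In this section $0<\epsilon\le1$.

### 3.1. Bounded risk factors.

We begin with the restart argument of [8, 9].

PROPOSITION 3.1. *Let $x_1\in X$, $r>0$, $\|x_1-x^*\|\le r$ and $N=\lceil r^2/\epsilon^2\rceil$. With probability at least $(1-1/\rho)^N$, the iteration $x_{t+1}=\Pi_X(x_t-\epsilon s_t)$ queries a solution within $N$ calls.*

*Proof.* By Lemma 2.1, with at least this probability each call either is made at a solution or satisfies $\langle s_t,x_t-x^*\rangle>\epsilon$. The second alternative gives $\|x_{t+1}-x^*\|^2<\|x_t-x^*\|^2-\epsilon^2$, so it cannot hold at all $N$ calls. ∎

### 3.2. A two-sided rescaling method.

Now let $\rho\ge200$. Put $d=n+1$, $\sigma=\epsilon/4$ and $z=(1,x^*)/\sqrt2$, so that $\|z\|\le1$. Call a vector $a\in\mathbb R^d$ *valid* if $\langle a,z\rangle\ge\sigma$.

LEMMA 3.1. *Given $y\in\mathbb R^d$, at most one oracle call produces a vector $a=\mathrm{cut}(y)$ with $0<\|a\|\le1$ and $\langle a,y\rangle\le0$. Unless the call is made at a solution, $a$ is valid with conditional probability at least $1-1/\rho$.*

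*Proof.* Write $y=(y_0,\bar y)$. If $y_0\le0$, take $a=(1,0)$.

Otherwise let $w=\bar y/y_0$ and call the oracle at $x=\Pi_X(w)$. Put $\nu=(w-x)/\|w-x\|$, with $\nu=0$ if $w=x$, and
$$a=\frac1{2\sqrt2}\big(\langle s+\nu,x\rangle,\,-(s+\nu)\big).$$
Then $\|a\|\le1$. The number $\langle a,y\rangle$ is a positive multiple of $\langle s,x-w\rangle-\|x-w\|\le0$. The projection property gives $\langle\nu,x-x^*\rangle\ge0$, so
$$\langle a,z\rangle=\tfrac14\langle s+\nu,x-x^*\rangle\ge\tfrac14\langle s,x-x^*\rangle .$$
Lemma 2.1 now applies. If $a=0$, which is not valid in any case, replace it by $-y/\|y\|$. ∎

The parameters of the method are
$$m=\Big\lfloor\min\Big\{\frac{\rho}{200},\frac1\epsilon\Big\}\Big\rfloor,\qquad k=100m,\qquad \lambda=\frac{20}m,\qquad \Lambda=\frac{\lambda}{\sigma^2},$$
$$\Phi_0=3d\log\Big(1+\frac\Lambda d\Big),\qquad J=\lceil2\lambda\Phi_0\rceil+6,\qquad T=\big\lceil\max\{2k^2,\ 240m\Lambda(1+mJ)\}\big\rceil .$$

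**Algorithm 1** (one run of two-sided rescaling).

Start with $A=\min\{\Lambda,d\}I$ and an empty *pool*, which is a multiset of vectors. Perform $J$ phases. Each phase consists of $m$ contraction steps followed by one expansion step.

*Contraction step.*

1. Set $y=0$. For $t=1,\dots,T$, compute
$$a_t=\mathrm{cut}(y),\qquad b_t=a_t/\|a_t\|_{A^{-1}},\qquad y\leftarrow y+A^{-1}b_t.$$
2. Add the *batch* $b_1,\dots,b_T$ to the pool.
3. Choose $b$ uniformly from this batch. If $\|b\|^2\le\Lambda/5$, set $A\leftarrow A+bb^\top$.

*Expansion step.*

1. Draw $b^1,\dots,b^k$ independently and uniformly from the pool. Let $Q$ be the orthogonal projector onto the span of the vectors $A^{-1/2}b^i$.
2. With probability $1/2$, set $A\leftarrow A^{1/2}(I-Q/2)A^{1/2}$.
3. Empty the pool.

The names of the steps refer to the ellipsoid $\{y:\|y\|_A\le1\}$. Alternating perceptron iterations with contractions is the principle of rescaling methods for linear programming [6, 10]. The expansion step is the additional ingredient. We shall show that when wrong cuts spoil the contractions of a phase, the expansion recovers the loss.

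### 3.3. Analysis of the method.

Let $\chi_1(A)\ge\dots\ge\chi_d(A)>0$ be the eigenvalues of $A$. Define
$$D(A):=\sum_{i=1}^d\Big(\log\frac{\Lambda}{\chi_i(A)}\Big)_+,\qquad \Phi(A):=\|z\|_A^2+D(A).$$
By monotonicity of eigenvalues, $D$ is nonincreasing in the semidefinite order. Put
$$\zeta(b):=\langle b,z\rangle,\qquad \beta(t):=t^2+\sqrt{2/\lambda}\;t\quad(t\ge0).$$
Call $b_t$ valid if $a_t$ is valid. The matrix $A$ does not decrease during contraction steps, so
$$\|b\|_{A^{-1}}\le1\quad\text{for every }b\text{ in the current pool.} \tag{3.1}$$

LEMMA 3.2. *(a) Initially, $\Phi(A)\le\Phi_0$.*

*(b) If the vector $b$ chosen in a contraction step is valid, then $\Phi$ increases by at most $\beta(\zeta(b))-1/2$.*

*(c) If the update in an expansion step is performed, then $\Phi$ increases by at most $k-\frac12\max_i\zeta(b^i)^2$.*

*Proof.* (a) The initial value is at most $\min\{\Lambda,d\}+d(\log(\Lambda/d))_+$. Use $\min\{t,1\}\le2\log(1+t)$.

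(b) Suppose first that $\|b\|^2>\Lambda/5$, so that $A$ is unchanged. Validity and $\|a\|\le1$ give $\zeta(b)\ge\sigma\|b\|>\sqrt{\lambda/5}$. Hence $\beta(\zeta(b))\ge\sqrt{2/5}>1/2$, as required.

Suppose next that $\|b\|^2\le\Lambda/5$. Let $B$ be obtained from $A$ by truncating its eigenvalues at $\Lambda$. Then $B\preceq A$, $D(B)=D(A)$ and $b^\top B^{-1}b\ge1$. Thus $\det(B+bb^\top)\ge2\det B$. By interlacing, at most one eigenvalue of $B+bb^\top$ exceeds $\Lambda$, and it is at most $6\Lambda/5$. Therefore
$$D(A+bb^\top)\le D(B+bb^\top)\le D(A)-\log2+\log\tfrac65\le D(A)-\tfrac12 .$$
The term $\|z\|_A^2$ increases by $\zeta(b)^2\le\beta(\zeta(b))$.

(c) No eigenvalue increases, and the determinant falls by a factor of at most $2^k$. So $D$ increases by at most $k\log2$. The term $\|z\|_A^2$ decreases by $\frac12\|QA^{1/2}z\|^2$. By (3.1),
$$|\zeta(b^i)|=|\langle A^{-1/2}b^i,QA^{1/2}z\rangle|\le\|QA^{1/2}z\|.\qquad∎$$

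Call a batch *clean* if at most $T/k$ of its members are not valid. For a clean batch, let $\mu>0$ be the mean of $\zeta$ over its valid members. When all batches in the pool are clean, define
$$H:=\sum_{\text{batches in the pool}}\mu,\qquad G:=\frac1T\sum_{b\text{ in the pool}}\zeta(b)_-,\qquad V:=\Phi(A)-\beta(H).$$
The term $\beta(H)$ defers the losses of the contraction steps until the end of the phase. The next lemma bounds it by the size of the wrong cuts.

LEMMA 3.3. *If all batches in the pool are clean, then*
$$\lambda\beta(H)\le12\lambda G^2+2\qquad\text{and}\qquad\lambda V\ge-2 .$$

*Proof.* Within a batch, $\langle b_t,y\rangle\le0$ and $\|b_t\|_{A^{-1}}=1$. Each iteration thus increases $\|y\|_A^2$ by at most one, and the final $y$ satisfies
$$\sum_t\zeta(b_t)=\langle Ay,z\rangle\le\sqrt T\,\|z\|_A .$$
A run has $mJ$ contraction steps, and expansions do not increase $A$. Hence $\|z\|_A^2\le\Lambda(1+mJ)\le T/(240m)$ at all times. A clean batch has at least $T/2$ valid members, so
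$$\mu\le\frac2T\Big(\sum_t\zeta(b_t)+\sum_t\zeta(b_t)_-\Big)\le\frac2{\sqrt{240m}}+\frac2T\sum_t\zeta(b_t)_- .$$
Summing over at most $m$ batches gives $H\le2G+\sqrt{m/60}$, and so $\lambda H^2\le8\lambda G^2+2/3$. Consequently
$$\lambda\beta(H)=\lambda H^2+\sqrt{2\lambda}\,H\le\tfrac32\lambda H^2+1\le12\lambda G^2+2 .$$

At most $mT/k$ members of the pool have $\zeta(b)<0$, and each has $|\zeta(b)|\le\|z\|_A$ by (3.1). Thus $G\le\|z\|_A/100$, and $\lambda V\ge\lambda\|z\|_A^2-12\lambda G^2-2\ge-2$. ∎

LEMMA 3.4. *Suppose that all batches in the pool are clean, and let $\Delta$ denote the change during the next step.*

*(a) In a contraction step, conditionally on the past and on a clean new batch,*
$$\mathbb E\,e^{-\lambda\Delta V}\ge(1-1/k)\,e^{\lambda/2}.$$

*(b) In an expansion step, conditionally on the past, $\mathbb E\,e^{-\lambda\Delta V}\ge e^{-9}$.*

*Proof.* (a) The function $e^{-\lambda\beta(t)}$ is convex on $[0,\infty)$, because $\lambda^2\beta'(t)^2\ge2\lambda=\lambda\beta''(t)$. The chosen vector is valid with probability at least $1-1/k$. Lemma 3.2(b) and Jensen's inequality give
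$$\mathbb E\,e^{-\lambda\Delta\Phi}\ge(1-1/k)\,e^{\lambda/2}e^{-\lambda\beta(\mu)} .$$
The claim follows from $\beta(H+\mu)-\beta(H)\ge\beta(\mu)$.

(b) Let $M=\max_i\zeta(b^i)^2$ and $w=5000\lambda G^2$. We first show that
$$\mathbb E\,e^{\lambda M/2}\ge\tfrac12e^{w}. \tag{3.2}$$
This is immediate if $w<1/2$, so assume $w\ge1/2$.

Write the fraction of the pool with $\zeta<0$ as $\theta/k$, where $0<\theta\le1$. The mean of $|\zeta|$ over these vectors is $kG/(m\theta)=100G/\theta$. At least one of them is drawn with probability at least $1-e^{-\theta}\ge\theta/2$. Given this event, the first one drawn is uniformly distributed among them. By Jensen's inequality,
$$\mathbb E\,e^{\lambda M/2}\ge\tfrac12\,\theta\, e^{w/\theta^2}.$$
For $w\ge1/2$, the right-hand side is nonincreasing in $\theta\in(0,1]$. This proves (3.2).

Since $\lambda k=2000$, Lemma 3.2(c) gives
$$\mathbb E\,e^{-\lambda\Delta\Phi}\ge\tfrac12+\tfrac14e^{w-2000}\ge\tfrac14e^{(w-2000)_+}\ge\tfrac14e^{12\lambda G^2-4.8},$$
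where the last inequality uses $t_+\ge\frac{12}{5000}t$. Emptying the pool gives $\Delta V=\Delta\Phi+\beta(H)$. By Lemma 3.3, $\mathbb E\,e^{-\lambda\Delta V}\ge\frac14e^{-6.8}\ge e^{-9}$. ∎

PROPOSITION 3.2. *For $\rho\ge200$, Algorithm 1 queries a solution with probability at least $e^{-J}$.*

*Proof.* Consider one batch, conditionally on the past. Let $Y_t$ indicate that its $t$th cut is not valid and was not obtained at a solution. By Lemma 3.1, the conditional mean of $Y_t$ is at most $1/\rho\le1/(2k)$. The sum of the conditionally centered $Y_t$ therefore has variance at most $T/(2k)$. By Chebyshev's inequality,
$$\mathrm{Prob}\{\text{the batch queries no solution and is not clean}\}\le\frac{2k}T\le\frac1k. \tag{3.3}$$

Number the steps $i=1,\dots,\bar\imath$, where $\bar\imath=J(m+1)$. Let $\tau_0=0$, and let $\tau_i$ increase by $\lambda/2$ in a contraction step and decrease by $9$ in an expansion step. Since $m\lambda/2=10$, we have $\tau_i\ge0$ and $\tau_{\bar\imath}=J$.

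Call the run *active* as long as all batches have been clean and no solution has been queried. Define $W_i$ as follows.

- While the run is active, $W_i=e^{-\lambda V_i-\tau_i}$, where $V_i$ is the value of $V$ after step $i$.
- In the step where it ceases to be active, $W_i=W_{i-1}$ if a solution was queried, and $W_i=0$ otherwise.
- After that step, $W_i$ stays constant.

By Lemma 3.3, $0\le W_i\le e^2$, and $W_{\bar\imath}\le e^{2-J}$ if the run is still active at the end. Hence
$$\mathbb E\,W_{\bar\imath}\le e^2\,\mathrm{Prob}\{\text{a solution is queried}\}+e^{2-J}.$$

By Lemma 3.4 and (3.3), the conditional mean of $W_i$ is at least $(1-1/k)^2W_{i-1}$ in a contraction step, and at least $W_{i-1}$ in an expansion step. Moreover, $(1-1/k)^{2m}\ge0.98\ge e^{-1/40}$ and $\lambda\Phi_0\le J/2-3$. With Lemma 3.2(a), this gives
$$\mathbb E\,W_{\bar\imath}\ge e^{-J/40-\lambda\Phi_0}\ge e^{3-J}.$$
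Comparing the two bounds shows that the success probability is at least $(e-1)e^{-J}$. ∎

We can now prove the main result of this section.

THEOREM 3.1. *For all $n\ge1$, $\alpha>0$, $0<\epsilon\le1$ and $\rho>1$,*
$$\mathsf C_n\le C\epsilon^{-4}e^{CE}.$$
*If $\rho\ge2$, then also $\mathsf C_n\le C\epsilon^{-4}e^{CE_n}$. The methods use one projection onto $X$ and $\mathrm{poly}(n,1/\epsilon)$ real arithmetic operations per iteration, and the same bounds hold for the number of iterations.*

*Proof.* We use $\log(1+at)\le a\log(1+t)$ for $a\ge1$ and $t\ge0$.

Let $\rho\ge200$. By Proposition 3.2, $\lceil e^J\rceil$ runs succeed with probability at least $1-1/e$. Since $m\Lambda=320/\epsilon^2$ and $m\le1/\epsilon$, each run has $JmT=O(\epsilon^{-4}J^2)$ iterations. Also
$$J\le7+\frac{120d}{m}\log\Big(1+\frac{320}{dm\epsilon^2}\Big).$$
If $\rho/200\le1/\epsilon$, then $m\ge\rho/400$ and $J=O(1+E_n)$. Otherwise $m\ge1/(2\epsilon)$ and $J=O(1)$. Both bounds follow.

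Let $\rho<200$. Repeating the iteration of Proposition 3.1 from $x_1=\Pi_X(0)$, with $r=1$, proves the first bound. It also proves the second when $\rho\ge2$ and $n\epsilon^2\ge1$, since then $E=O(E_n)$.

Finally, let $2\le\rho<200$ and $r:=\epsilon\sqrt n<1$. Start from the projection onto $X$ of a uniform point of $(1+r)\mathbb B$. This lies within distance $r$ of $x^*$ with probability at least $(1+1/r)^{-n}$. A run of $n$ calls then succeeds with probability at least $(2+2/r)^{-n}\ge e^{-CE_n}$. ∎

*Remark* 3.1. Suppose that some $\bar x\in X$ satisfies $g(\bar x,\xi)\le-\kappa<0$ for all $\xi$. For a solution $x$, the point $x'=(\kappa x+\epsilon\bar x)/(\kappa+\epsilon)$ has $v_0(x')\le\rho\alpha$ and $f(x')\le\vartheta^*+\epsilon+2\epsilon/\kappa$. In this case the tolerance in the random constraint can be removed.

## 4. Lower bounds and the complexity of MPDRCC.

In this section $X=\mathbb B$, $0<\epsilon\le1/5$, $\rho>1$ and $0<\rho\alpha\le1/2$. We hide a feasible point in a convex objective, in the spirit of the oracle lower bounds for radii of convex bodies [3].

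LEMMA 4.1. *Fix $g$ and $\mathcal P$ as in Assumption 2.1, and let $u$ be a random feasible point with finitely many values. Suppose that a family $\mathcal L$ of 1-Lipschitz affine functions has the following properties.*

*(a) Every $x\in X$ with $v_\epsilon(x)\le\rho\alpha$ has $\ell(x)>\epsilon$ for some $\ell\in\mathcal L$.*

*(b) $\mathrm{Prob}\{\ell(u)>0\}\le p$ for every $\ell\in\mathcal L$.*

*Then $\mathsf C_n\ge1/(2p)$, even if $g$ and $\mathcal P$ are known to the method.*

*Proof.* The set in (a) is compact, so we may take $\mathcal L$ finite. Add the zero function to $\mathcal L$ and order the family. Define
$$\bar f=\max_{\ell\in\mathcal L}\ell,\qquad f_u=\max\{\ell:\ \ell\in\mathcal L,\ \ell(u)\le0\}.$$
For either objective, the oracle uses the gradient of the first maximizing function. The optimal value for $f_u$ is $f_u(u)=0$.

Fix all the randomness of the method and of the oracle, independently of $u$. Let $x_1,\dots,x_N$ be the queries made on $\bar f$, with first maximizers $\ell_1,\dots,\ell_N$. By (b), with probability at least $1-Np$ we have $\ell_i(u)\le0$ for all $i$. In that case the run on $f_u$ has the same queries and answers, by induction. By (a), each accepted query has $f_u(x_i)>\epsilon$, so no query is a solution. The success probability, averaged over $u$, is thus at most $Np$. ∎

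### 4.1. High dimension.

The next two constructions divide the first $Kq\le n$ coordinates into $K$ blocks of size $q$. Choose one index uniformly in each block, independently. Let $u$ equal $h:=K^{-1/2}$ at these indices and zero elsewhere. The set $\mathcal P$ consists of one distribution $P$ on $\{0,1,\dots,Kq\}$. The scenario $0$ has $g(x,0)=0$ and receives all probability not assigned below. Index sets $S$ and their complements are taken within $\{1,\dots,Kq\}$.

PROPOSITION 4.1. *With $K=\lfloor\min\{n/(2\rho),(32\rho\epsilon)^{-2}\}\rfloor$, we have $\mathsf C_n\ge\frac12e^{K/32}$.*

*Proof.* We may assume $K\ge1$. Take $q=\lfloor2\rho\rfloor$, so that $q\alpha\le1$ and $\rho/q\le3/4$. For $i\ge1$, set $P(\xi=i)=\alpha/K$ and $g(x,i)=x_i$. Then $v_0(u)=\alpha$. For $|S|\le\rho K$, define
$$\ell_S(x)=\frac1{\sqrt{Kq}}\Big(\frac{\sqrt K}8-\sum_{i\notin S}x_i\Big).$$

If $v_\epsilon(x)\le\rho\alpha$, then $S=\{i:x_i>\epsilon\}$ has at most $\rho K$ elements. Since $Kq\epsilon\le\sqrt K/16$, we get $\ell_S(x)\ge\sqrt{Kq}\,\epsilon>\epsilon$.

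For fixed $S$, the number of chosen indices outside $S$ is a sum of $K$ independent Bernoulli variables, with mean $K-|S|/q\ge K/4$. The event $\ell_S(u)>0$ says that this number is below $K/8$. By Hoeffding's inequality, its probability is at most $e^{-K/32}$. Apply Lemma 4.1. ∎

PROPOSITION 4.2. *Let $\rho\le1+1/110$, $q=\lceil1/(2(\rho-1))\rceil$ and $K=\lfloor(5\epsilon)^{-2}\rfloor$. If $n\ge Kq$, then $\mathsf C_n\ge\frac12q^{K/8}$.*

*Proof.* Here $q\ge55>e^4$ and $h\ge5\epsilon$. For $i\ge1$, set $P(\xi=i)=\alpha/(K(q-1))$ and $g(x,i)=h-x_i$. Again $v_0(u)=\alpha$. For $|S|=\lceil K/2\rceil$, define
$$\ell_S(x)=|S|^{-1/2}\sum_{i\in S}(x_i-h/2).$$

If $v_\epsilon(x)\le\rho\alpha$, then at least $Kq-\rho K(q-1)\ge K/2$ indices satisfy $x_i\ge h-\epsilon$. Choosing $S$ among them gives $\ell_S(x)\ge h/2-\epsilon>\epsilon$.

For fixed $S$, let $Z$ count the chosen indices in $S$. Independence of the blocks gives $\mathbb E\,q^Z\le e^{|S|}$. Hence
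$$\mathrm{Prob}\{\ell_S(u)>0\}=\mathrm{Prob}\{Z>|S|/2\}\le(e/\sqrt q)^{|S|}\le q^{-K/8}.$$
Apply Lemma 4.1. ∎

THEOREM 4.1. *Let $0<\epsilon\le1/5$, $\rho>1$, $0<\rho\alpha\le1/2$ and $n\ge1/((\rho-1)\epsilon^2)$. Then*
$$c\exp\Big(\frac{c}{(\rho\epsilon)^2}\log\frac{e\rho}{\rho-1}\Big)\ \le\ \mathsf C_n\ \le\ \frac C{\epsilon^4}\exp\Big(\frac{C}{(\rho\epsilon)^2}\log\frac{e\rho}{\rho-1}\Big).$$
*The lower bound already holds for one known finitely supported distribution and a known function $g$ that is affine in $x$.*

*Proof.* The upper bound is Theorem 3.1. If $\rho>1+1/110$, the logarithm is at most $6$, and Proposition 4.1 applies with $K=\lfloor(32\rho\epsilon)^{-2}\rfloor$. Otherwise use Proposition 4.2. There $Kq\le n$, $K\ge1/(50\epsilon^2)$ and $\log(e\rho/(\rho-1))\le\log(6q)\le2\log q$. ∎

COROLLARY 4.1. *Let $\rho>1$ and $0<\alpha\le1/(2\rho)$ depend on $\epsilon$. As $\epsilon\downarrow0$, the quantity $\sup_n\mathsf C_n$ is bounded by a polynomial in $1/\epsilon$ if and only if*
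$$\rho=\Omega\Big(\frac1{\epsilon\sqrt{\log(1/\epsilon)}}\Big).$$

*Proof.* By Theorem 4.1, a polynomial bound is equivalent to $E=O(\log(1/\epsilon))$. We have $E\ge(\rho\epsilon)^{-2}$ always, and $E\le2(\rho\epsilon)^{-2}$ for $\rho\ge2$. ∎

For comparison, suppose that $g\le2$ on $X\times\Xi$. The CVaR-type convex relaxation $\sup_P\mathbb E_P[g(x,\xi)_+]\le2\alpha$ then gives $\rho=2/\epsilon$ by Markov's inequality. Corollary 4.1 says that polynomially many calls improve this guarantee by a factor of order $\sqrt{\log(1/\epsilon)}$, and by no more.

### 4.2. Fixed dimension and high accuracy.

The next construction uses ambiguity in an essential way. Its ambiguity set is given by first-moment bounds on a binary random vector with many components.

PROPOSITION 4.3. *Let $\rho\ge2$, $n\ge7\rho$ and $r=2(\lfloor\rho\rfloor+1)$. If $n\epsilon^2\le(36r)^{-8r}$, then*
$$\mathsf C_n\ge\tfrac12\,(n\epsilon^2)^{-n/(672\rho^2)}.$$

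*Proof.* We have $6\le r\le3\rho$ and $K:=\lfloor n/(2r+1)\rfloor\ge n/(14\rho)$. Put
$$L=4^r\sqrt n,\qquad\eta=L\epsilon,\qquad\tau=(10\eta)^{1/(2r)},\qquad M=\lceil1/\tau\rceil.$$

*The instance.* Let $\omega(t)=(1,t,\dots,t^{2r})$. Let $U\subset\mathbb B$ consist of the points
$$u=\frac{(\omega(t^1),\dots,\omega(t^K))}{\sqrt{K(2r+1)}},\qquad t^j\in\Big\{0,\frac1M,\dots,\frac{M-1}M\Big\},$$
padded with zeros. Let $\Xi$ be $\{0,1\}^U$ without the all-ones vector, and set
$$\mathcal P=\{P:\mathbb E_P[\xi_u]\le\alpha\ \ \forall u\in U\},\qquad g(x,\xi)=\mathrm{dist}\big(x,\mathrm{conv}\{u:\xi_u=0\}\big).$$
Every $u\in U$ is feasible, since $g(u,\xi)>0$ implies $\xi_u=1$.

For a polynomial $\pi$ of degree at most $2r$, let $[\pi]_j(x)$ be $\sqrt{K(2r+1)}$ times the inner product of its coefficient vector with block $j$ of $x$. Thus $[\pi]_j(u)=\pi(t^j)$. If $\pi$ is monic with all roots in $[0,1]$, the absolute values of its coefficients sum to at most $4^r$, and so $[\pi]_j$ is $L$-Lipschitz.

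*Accepted points.* Suppose that $v_\epsilon(x)\le\rho\alpha$. The point mass at $\xi=0$ belongs to $\mathcal P$, so there is $x'\in\mathrm{conv}\,U$ with $\|x-x'\|\le\epsilon$. We claim that, for each $j$, some monic polynomial $\pi_j$ of degree $r$ with all roots in $[0,1]$ satisfies
$$[\pi_j^2]_j(x')\le2\eta. \tag{4.1}$$

The map $\pi\mapsto[\pi]_j(x')$ is integration against a probability measure on $[0,1]$. If this measure has at most $r$ atoms, take a polynomial vanishing on them. Otherwise Gauss quadrature [20, Section 3.4] gives nodes $0\le t_0<\dots<t_r\le1$ and weights $w_i>0$ that integrate all polynomials of degree at most $2r+1$ exactly.

Assume that (4.1) fails for every admissible polynomial. For odd $i<r$, put
$$\varphi_i(t)=\prod_{i'\ne i}(t-t_{i'}),\qquad \psi_i(t)=\frac{\varphi_i(t)^2}{(t-t_{i-1})(t-t_{i+1})}.$$
Then $w_i\varphi_i(t_i)^2=[\varphi_i^2]_j(x')>2\eta$. The polynomial $\psi_i$ vanishes at every node except $t_i$, and $\psi_i(t_i)\le-\varphi_i(t_i)^2$. Hence $[\psi_i]_j(x')<-2\eta$, and so $[\psi_i]_j(x)<-\eta$.

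On the other hand, $\psi_i\ge0$ outside $(t_{i-1},t_{i+1})$. Let $\xi^i$ be the indicator of the set of $u\in U$ whose parameter $t^j$ lies in this interval. The interval excludes $0$, so $\xi^i\in\Xi$. The Lipschitz bound on $[\psi_i]_j$ gives $g(x,\xi^i)>\eta/L=\epsilon$.

These $r/2$ intervals are disjoint, and $r\alpha/2\le1$. Assign probability $\alpha$ to each $\xi^i$ and the remainder to $\xi=0$. This distribution belongs to $\mathcal P$ and shows that $v_\epsilon(x)\ge r\alpha/2>\rho\alpha$, a contradiction. This proves (4.1).

*The affine functions.* For every choice of monic polynomials $\pi_1,\dots,\pi_K$ of degree $r$ with roots in $[0,1]$, define the 1-Lipschitz function
$$\ell(x)=\frac1{KL}\sum_{j=1}^K\big(5\eta-[\pi_j^2]_j(x)\big).$$
By (4.1), every accepted $x$ has $\ell(x)\ge2\epsilon$ for one of these functions.

Now fix $\ell$ and let $u$ be uniform on $U$. If $\ell(u)>0$, then $\pi_j(t^j)^2<10\eta$ in at least $K/2$ blocks. In each such block, $t^j$ is within $\tau$ of a root of $\pi_j$. These events are independent, and each has probability at most $r(2\tau+1/M)\le3r\tau$. Since $\tau\le3(n\epsilon^2)^{1/(4r)}$, the hypothesis on $n\epsilon^2$ gives $12r\tau\le(n\epsilon^2)^{1/(8r)}<1$. Therefore
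$$\mathrm{Prob}\{\ell(u)>0\}\le2^K(3r\tau)^{K/2}\le(n\epsilon^2)^{K/(16r)}.$$
Apply Lemma 4.1, noting that $K/(16r)\ge n/(672\rho^2)$. ∎

THEOREM 4.2. *For every $\rho\ge2$ there is $c_\rho>0$ such that, for all $n\ge7\rho$, $0<\epsilon\le1/5$ and $0<\alpha\le1/(2\rho)$,*
$$c\Big(1+\frac1{n\epsilon^2}\Big)^{c_\rho n}\ \le\ \mathsf C_n\ \le\ \frac C{\epsilon^4}\Big(1+\frac1{n\epsilon^2}\Big)^{Cn}.$$

*Proof.* The upper bound follows from Theorem 3.1. If $n\epsilon^2\le(36r)^{-8r}$, the lower bound follows from Proposition 4.3. Otherwise $n\log(1+1/(n\epsilon^2))$ is at most $\min\{n,\epsilon^{-2}\}$ times a constant depending only on $\rho$, and Proposition 4.1 suffices. ∎

*Remark* 4.1. For a known single distribution $P$, a known $g$ and $\rho\ge2$, the scenario approach needs only $e^{O(n)}\epsilon^{-4}$ calls.

Indeed, draw $N=\lceil2(n+1)/\alpha\rceil$ scenarios. With probability at least $(1-\alpha)^N\ge e^{-Cn}$, the point $x^*$ satisfies all of them. Given this event, they are independent draws from $P':=P(\,\cdot\mid g(x^*,\xi)\le0)$. Let $\hat x$ minimize $f+\frac\epsilon2\|\cdot\|^2$ over $X$ subject to these scenarios. Then $f(\hat x)\le\vartheta^*+\epsilon/2$.

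By [4], the unique optimum of a convex scenario program with linear objective and $n+1$ variables has expected violation probability at most $(n+1)/(N+1)$. Applied to the epigraph form under $P'$, this gives $v_0(\hat x)\le2\alpha$ with conditional probability at least $1/2$. By strong convexity, $O(\epsilon^{-4})$ subgradients of $f$ locate $\hat x$ within $\epsilon/2$.

This comparison assumes that subgradients of $f$ are also returned at rejected points. The proof of Lemma 4.1 is unchanged under that stronger oracle. Thus ambiguity raises the exponent of $1/\epsilon$ from a constant to a multiple of $n$, for fixed $\rho$.

## 5. Data-driven problems.

### 5.1. Convergence of computed solutions.

Let $\mathcal P_N$ approximate $\mathcal P$, and let $v_t^N$ be the corresponding worst-case probability. Suppose that a number $\delta_N>0$ is known such that
$$v^N_{t+\delta_N}(x)\le v_t(x)+\delta_N,\qquad v_{t+\delta_N}(x)\le v^N_t(x)+\delta_N\qquad(x\in X,\ t\ge0). \tag{5.1}$$
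This holds if the Hausdorff distance between $\mathcal P_N$ and $\mathcal P$ in total variation is at most $\delta_N$. It also holds if every $g(x,\cdot)$ is $\kappa$-Lipschitz and the Hausdorff distance in the Kantorovich metric is at most $\delta_N^2/\kappa$. For the latter, use the test function $\Psi^{DC}(g(x,\cdot)-t,\delta_N)$.

We relax the risk level, as is standard in sample approximation [16], and also relax the threshold:
$$\min_{x\in X}\ f(x)\qquad\text{s.t.}\quad v^N_{\delta_N}(x)\le\alpha+\delta_N. \tag{5.2}$$
This is an instance of (1.1) with constraint function $g-\delta_N$.

THEOREM 5.1. *Suppose that Assumption 2.1 and (5.1) hold, and let $x_N$ be an $(\epsilon_N,\rho_N)$-solution of (5.2). Then*
$$f(x_N)\le\vartheta^*+\epsilon_N,\qquad v_{\epsilon_N+2\delta_N}(x_N)\le\rho_N(\alpha+\delta_N)+\delta_N .$$
*If $\delta_N\to0$, $\epsilon_N\to0$ and $\rho_N\to1$, then $f(x_N)\to\vartheta^*$ and every cluster point of $\{x_N\}$ is optimal for (1.1).*

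*Proof.* The first inequality in (5.1) makes $x^*$ feasible for (5.2), which gives the objective bound. The second gives the probability bound.

Let a subsequence converge to $\bar x$, and fix $t>0$. For large $N$ in this subsequence, $g(\bar x,\xi)>t$ implies $g(x_N,\xi)>\epsilon_N+2\delta_N$. Hence $P(g(\bar x,\xi)>t)\le\alpha$ for each $P\in\mathcal P$. Letting $t\downarrow0$ shows that $\bar x$ is feasible, and the objective bound gives $f(\bar x)\le\vartheta^*$. Compactness of $X$ completes the proof. ∎

Unlike [19, Theorem 4.3], this result needs neither an iterated limit nor strictly feasible points near an optimizer. It does require a known $\delta_N$. Theorem 3.1 computes $x_N$ with failure probability at most $N^{-2}$ after $O(\log N)$ repetitions, so the conclusion holds almost surely for the computed points.

When $\mathcal P_N$ has a common finite support, an oracle call maximizes the linear function $P\mapsto P(g(x,\xi)>\delta_N+\epsilon_N)$ over $\mathcal P_N$. For the matrix moment, Wasserstein and Kullback–Leibler sets of [19, Section 5], this is a semidefinite, linear or relative entropy program, respectively.

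### 5.2. Proper learning of halfspaces.

Let $(w,y)$ be a random element of $\mathbb B\times\{-1,1\}$, and put
$$\mathrm{OPT}_\gamma:=\inf_{x\in\mathbb B}\mathrm{Prob}\{y\langle w,x\rangle\le\gamma\}.$$

COROLLARY 5.1. *Let $2\le\rho\le1/\gamma$ and $0<\eta<1$. There is an algorithm that uses $O((\gamma\eta)^{-2})$ independent samples and*
$$\mathrm{poly}(n,1/\gamma,1/\eta)\,\exp\big(O((\rho\gamma)^{-2})\big)$$
*real arithmetic operations, and with probability at least $9/10$ returns $x\in\mathbb B$ such that $\mathrm{Prob}\{y\langle w,x\rangle\le0\}\le\rho\,\mathrm{OPT}_\gamma+\eta$.*

*Proof.* Take $X=\mathbb B$, $f=0$, $g=\gamma-y\langle w,x\rangle$ and $\epsilon=\gamma/2$, with the empirical distribution of $N$ samples. Run the method of Theorem 3.1 seven times for each $\alpha\in\{1/N,2/N,\dots,1\}$. Keep the query $x$ with the least empirical value of $v_\epsilon$.

Apply Hoeffding's inequality to a fixed near-minimizer in $\mathrm{OPT}_\gamma$. With probability at least $0.99$, the least feasible grid level is at most $\mathrm{OPT}_\gamma+O(N^{-1/2})$. The runs at that level succeed with probability at least $0.99$, and then $v_\epsilon(x)\le\rho\,\mathrm{OPT}_\gamma+O(\rho N^{-1/2})$.

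The margin bound [1] states that, with probability at least $0.99$, simultaneously for all $x\in\mathbb B$, the misclassification probability exceeds the empirical frequency of $\{y\langle w,x\rangle<\gamma/2\}$ by at most $O(1/(\gamma\sqrt N))$. That frequency is $v_\epsilon(x)$. Since $\rho\le1/\gamma$, the result follows. ∎

In particular, a learner that outputs a halfspace attains ratio $O(1/(\gamma\sqrt{\log(1/\gamma)}))$ with polynomially many operations. Long and Servedio [15] and Birnbaum and Shalev-Shwartz [2] obtained this ratio with improper learners. The latter authors asked whether proper learners can match their bounds, and Corollary 5.1 does so for the polynomial-time ratio.

## 6. Conclusion.

For convex Lipschitz MPDRCC in high Euclidean dimension, with $\epsilon\le1/5$ and $\rho\alpha\le1/2$, we have determined the oracle complexity up to absolute constants in the exponent and a factor polynomial in $1/\epsilon$. At this precision, an arbitrary ambiguity set is no harder than a single distribution. At high accuracy and in a fixed dimension that is large relative to $\rho^2$, it is strictly harder.

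The constants in Algorithm 1 are large, and we make no claim about its practical performance. The lower bounds concern black-box objectives and do not bound the running time on explicitly given linear programs. When $\rho$ grows and $n$ is much smaller than $1/(\rho\epsilon^2)$, our upper and lower exponents can still differ by a logarithmic factor.

## REFERENCES

[1] P. L. Bartlett and S. Mendelson, *Rademacher and Gaussian complexities: risk bounds and structural results*, Journal of Machine Learning Research, 3 (2002), pp. 463–482.

[2] A. Birnbaum and S. Shalev-Shwartz, *Learning halfspaces with the zero-one loss: time-accuracy tradeoffs*, Advances in Neural Information Processing Systems 25, 2012.

[3] A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász, and M. Simonovits, *Deterministic and randomized polynomial-time approximation of radii*, Mathematika, 48 (2001), pp. 63–105.

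[4] G. Calafiore and M. C. Campi, *Uncertain convex programs: randomized solutions and confidence levels*, Mathematical Programming, 102 (2005), pp. 25–46.

[5] Z. Chen, D. Kuhn, and W. Wiesemann, *Data-driven chance constrained programs over Wasserstein balls*, arXiv:1809.00210, 2018.

[6] D. Dadush, L. A. Végh, and G. Zambelli, *Rescaling algorithms for conic feasibility*, Mathematics of Operations Research, 45 (2020), pp. 732–754.

[7] I. Diakonikolas, D. M. Kane, and P. Manurangsi, *Nearly tight bounds for robust proper learning of halfspaces with a margin*, arXiv:1908.11335, 2019.

[8] I. Diakonikolas, D. M. Kane, and P. Manurangsi, *The complexity of adversarially robust proper learning of halfspaces with agnostic noise*, arXiv:2007.15220, 2020.

[9] H. Ding and J. Xu, *Random gradient descent tree: a combinatorial approach for SVM with outliers*, Proceedings of the AAAI Conference on Artificial Intelligence, 2015.

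[10] J. Dunagan and S. Vempala, *A simple polynomial-time rescaling algorithm for solving linear programs*, Mathematical Programming, 114 (2008), pp. 101–114.

[11] L. J. Hong, Y. Yang, and L. Zhang, *Sequential convex approximations to joint chance constrained programs: a Monte Carlo approach*, Operations Research, 59 (2011), pp. 617–630.

[12] N. Jiang and R. Chen, *Tightening CVaR approximations via scenario-wise scaling for chance-constrained programming*, arXiv:2603.27957, 2026.

[13] N. Jiang and W. Xie, *ALSO-X#: better convex approximations for distributionally robust chance constrained programs*, arXiv:2302.01737, 2023.

[14] Z. Li, N. Jiang, and R. Jiang, *Solving chance constrained programs via a penalty based difference of convex approach*, arXiv:2603.13129, 2026.

[15] P. M. Long and R. A. Servedio, *Learning large-margin halfspaces with more malicious noise*, Advances in Neural Information Processing Systems 24, 2011.

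[16] J. Luedtke and S. Ahmed, *A sample approximation approach for optimization with probabilistic constraints*, SIAM Journal on Optimization, 19 (2008), pp. 674–699.

[17] A. Nemirovski and A. Shapiro, *Convex approximations of chance constrained programs*, SIAM Journal on Optimization, 17 (2006), pp. 969–996.

[18] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[19] H. Sun, D. Zhang, and Y. Chen, *Convergence analysis and a DC approximation method for data-driven mathematical programs with distributionally robust chance constraints*, preprint.

[20] G. Szegő, *Orthogonal Polynomials*, 4th ed., American Mathematical Society, 1975.

[21] W. Xie and S. Ahmed, *Bicriteria approximation of chance-constrained covering problems*, Operations Research, 68 (2020), pp. 516–533.

[22] S. Zymler, D. Kuhn, and B. Rustem, *Distributionally robust joint chance constraints with second-order moment information*, Mathematical Programming, 137 (2013), pp. 167–198.
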